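# The price of feedback in estimating a regression function and its derivatives from stationary ergodic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a regression function and its derivatives when the errors are conditionally sub-Gaussian martingale differences, so that covariates may depend on earlier responses. The function lies in a known Hölder ball of smoothness $\beta>1$ on $\mathbb R^p$, $p\ge2$. We compare the attainable error with the minimax risk that the realized design would have if it had been fixed in advance. For the function and its first derivatives at a point, the optimal worst-case ratio over stationary ergodic processes has the exact order

$$n^{\frac{(\beta-1)(p-1)}{4\beta(\beta-1)+2(2\beta-1)(p-1)}} .$$

Measured as an inflation of the noise variance, the loss has the exact order $n^{(p-1)/(2\beta+p-1)}$. One smooth estimator attains both upper bounds, simultaneously on a fixed cube and for all derivatives of order less than $\beta$, with no condition on the covariates. The lower bounds use nearly degenerate designs depending on $n$, and they hold even when the feedback rule is known. For first derivatives, any smaller order of the ratio also fails, along a subsequence, for a single ergodic process with Gaussian errors. As an application, feedback destroys the root-$n$ rate in the partially linear model.

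**Keywords** Nonparametric regression · Function derivative · Ergodic processes · Martingale differences · Feedback · Minimax risk

## 1 Introduction

Nonparametric estimation for ergodic time series rests largely on one device. The regression errors are assumed to be martingale differences, and martingale inequalities take the place of independence. We refer to Delecroix and Rosa (1996) and Laïb and Louani (2010). Bouzebda, Chaouch and Didi Biha (2022) use this device for derivatives in several dimensions. Their aim is to recover the rates of independent sampling without mixing. Their condition (R.1) allows a covariate to be driven by past responses, as in the observation-driven recursions that motivate their work. We call this *feedback*.

Ergodicity does not determine how a sample of size $n$ is spread out. It is therefore natural to measure accuracy by the realized design. Delattre and Gaïffas (2011) did so for martingale errors and smoothness at most one, with only a logarithmic loss; their Remark 7 points to the difficulty of higher smoothness. For a univariate autoregression with a regular stationary density, Grama and Neumann (2006) proved asymptotic equivalence with ordinary regression. These results suggest that a design produced by feedback is about as informative as the same design fixed in advance. The present paper determines how far this is true.

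In linear models feedback is known to have a cost. Lai and Wei (1982) found a logarithmic loss for least squares, and Khamaru et al. (2021) gave minimax lower bounds. Lin et al. (2023) showed that the error in one coefficient can be multiplied by the square root of the dimension. Lattimore (2023) showed, in continuous time, that the bounds of Abbasi-Yadkori et al. (2011) for linear and kernel regression cannot be improved in general. The bias found by Nickell (1981) in dynamic panels is a related effect. These works do not give the cost for a Hölder class. A local polynomial fit has boundedly many coefficients, which suggests a logarithmic cost. A global entropy argument only bounds the inflation of the variance by $n^{p/(2\beta+p)}$.

We show that neither answer is correct when $p\ge2$ and $\beta>1$. For conditionally sub-Gaussian errors and a known Hölder ball, the worst-case inflation of the variance is of order $n^{(p-1)/(2\beta+p-1)}$, with no logarithmic factor. We also find the exact worst-case inflation of the error. The upper bounds cover all derivatives of order less than $\beta$, and the lower bounds cover orders zero and one. To the best of our knowledge both exponents are new.

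The dimension $p-1$ has a geometric origin. Away from the zero set of the estimation error, it is enough to test the sign and rough size of that error, and few tests do this. Fine resolution is needed only near the zero set, which locally behaves like a hypersurface. Conversely, feedback along a hypersurface can make a transversal slope look exactly like fluctuations of the function along that hypersurface.

Several tools are borrowed. Estimators defined by tests on residuals appear in Nemirovski (2000). We code Taylor polynomials as Kolmogorov and Tikhomirov (1961) do, and weight the tests as in Barron et al. (1999). Lemma 2 is a Hölder analogue of covering estimates for algebraic sets (see Yomdin and Comte 2004). Our lower bound belongs to the same family as the linear constructions above, and uses the equivalence of true and apparent contagion discussed by Feller (1943).

Section 2 introduces the benchmark and the estimator. The assumptions and main results are in Section 3, and two applications are in Section 4. Section 5 contains concluding remarks. All proofs are gathered in Section 6.

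## 2 Problem formulation and estimation

We observe $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, with $n\geq 2$ and

$$Y_i=m(X_i)+\varepsilon_i .$$

Unless stated otherwise, $p\ge2$ and $\beta>1$. Put $d=p-1$, $\ell=\lceil\beta\rceil-1$, $\gamma=\beta-\ell\in(0,1]$ and $\mathbf J=[-1,1]^p$. For a multi-index $s$, let $D^s$ be the corresponding partial derivative. Define

$$\|g\|_\beta=\max\Big\{\max_{|s|\le\ell}\sup_x|D^sg(x)|,\ \max_{|s|=\ell}\sup_{x\ne y}\frac{|D^sg(x)-D^sg(y)|}{|x-y|^\gamma}\Big\},$$

$$\langle f,g\rangle_n=\sum_{i=1}^nf(X_i)g(X_i),\qquad\|g\|_n^2=\langle g,g\rangle_n,\qquad\|g\|_{n,Q}=\|g\mathbf 1_Q\|_n .$$

The positive constants $c,C$ may change from line to line. They depend only on $\beta$ and $p$ unless we say otherwise.

### 2.1 The fixed-design benchmark

For $x\in\mathbf J$ and $|s|\le\ell$, set

$$W_n(A,\kappa)=W_n(A,\kappa;x,s)=\sup\{|D^sg(x)|:\ \|g\|_\beta\le A,\ \|g\|_n\le\kappa\}.$$

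This quantity depends only on the realized covariates. It is nondecreasing in both arguments, and $W_n(tA,t\kappa)=tW_n(A,\kappa)$.

Suppose that the design is deterministic and the errors are independent $N(0,\kappa^2)$. By Donoho (1994), the minimax root mean square error for $D^sm(x)$ over $\{\|m\|_\beta\le A\}$ then lies between two absolute multiples of $W_n(A,\kappa)$. The upper bound is attained by a linear estimator, so it holds for all centred uncorrelated errors of variance at most $\kappa^2$. Thus $W_n(1,1)$ is the accuracy that the design offers without feedback.

### 2.2 The estimator

Let $\delta_{\min}$ be the largest power of two not exceeding $n^{-1/(2\beta)}$. We use the half-open dyadic cubes $Q\subset[-2,2)^p$ with side $\delta_Q\in[\delta_{\min},1]$. A *tree* $\mathsf T$ is obtained from one such cube, its root, by repeatedly splitting a cube into its $2^p$ children.

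Let $\|g\|_\beta\le2$. Denote by $P_Q^g$ the polynomial of degree at most $\ell$ whose derivative of order $s$ at the centre of $Q$ is that of $g$, rounded down to a multiple of $\delta_Q^{\beta-|s|}$. Taylor's formula gives a constant $C_0$ such that

$$|g-P^g_Q|\le C_0\delta_Q^\beta\quad\text{on }Q.\tag{1}$$

Put $h^g_{\mathsf T}=\sum_QP^g_Q\mathbf 1_Q$, the sum being over the leaves of $\mathsf T$. Let $\mathcal T_k$ be the finite set of all these functions, as $\mathsf T$ ranges over the trees with $k$ nodes and $g$ over $\{\|g\|_\beta\le2\}$. Set $\Delta_k=C_1(k+\log n)$, with $C_1$ as in Lemma 1.

The estimator $\widehat m_n$ is a function $f$ with $\|f\|_\beta\le1$ such that

$$\Big|\sum_{i=1}^nh(X_i)\big(Y_i-f(X_i)\big)\Big|\le\tfrac14\|h\|_n^2+2\Delta_k\qquad\text{for all }k\text{ and all }h\in\mathcal T_k.\tag{2}$$

These functions form a convex set, compact for locally uniform convergence. To obtain a measurable choice, we take the one minimizing $\int f^2(x)e^{-|x|^2}dx$. If the set is empty, we put $\widehat m_n=0$. We estimate $D^sm$ by $D^s\widehat m_n$.

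## 3 Assumptions and asymptotic properties

Let $\mathcal S_{i-1}$ be the $\sigma$-field generated by $X_i$ and the pairs $(X_j,Y_j)$, $1\le j<i$. We use two conditions.

**(M.1)** $\|m\|_\beta\le1$.

**(M.2)** $\mathbb E(e^{t\varepsilon_i}\mid\mathcal S_{i-1})\le e^{t^2/2}$ almost surely, for all $t\in\mathbb R$ and $i\ge1$.

### 3.1 Comments on the conditions

Condition (M.2) is a sub-Gaussian form of the martingale condition (R.1)(i) of Bouzebda et al. (2022). Other known bounds on the radius and the noise level reduce to ours by rescaling the responses.

Two models satisfying (M.2) appear in the lower bounds.

- In the *Gaussian model*, $\varepsilon_i$ is $N(0,1)$ and independent of $X_i$ and of the past.
- In the *binary model*, $Y_i\in\{-1,1\}$ has conditional mean $m(X_i)$ given $X_i$ and the past. Here (M.2) is Hoeffding's lemma.

A *feedback rule* is a prescription, not involving $m$, that computes each covariate from earlier responses and an independent random phase. In either model, the rule and $m$ determine the law of the process.

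The results are expressed through

$$K_n(r)=(nr^{2\beta})^{d/(2\beta+d)},\qquad 0<r\le1 .$$

### 3.2 Upper bound

**Theorem 1** *Assume (M.1) and (M.2). With probability at least $1-n^{-2}$, simultaneously for all $x\in\mathbf J$, $|s|\le\ell$ and $r\in[n^{-1/(2\beta)},1]$,*

$$|D^s\widehat m_n(x)-D^sm(x)|\le C\,W_n\Big(r^{1-\beta},\sqrt{K_n(r)+\log n}\Big).$$

Nothing is assumed about the covariates, and the estimator does not depend on $r$.

**Remark 1** If $p=1$ or $0<\beta\le1$, the same proof gives the bound $CW_n(1,\sqrt{\log n})$. This agrees with the logarithmic loss in Delattre and Gaïffas (2011). The polynomial loss below needs both $p\ge2$ and $\beta>1$.

### 3.3 Lower bound

The next result matches Theorem 1 for every $r$ at which $K_n(r)$ dominates $\log n$, in the binary model. In the Gaussian model it does so when, in addition, $K_n(r)=o(\sqrt n)$.

**Theorem 2** *Let $x\in\mathbf J$ and $|s|\le1$. There are constants $K_0,c,C$ with the following property. Suppose that $K=K_n(r)\ge K_0$. Put $b_s=1$ if $|s|=1$, and $b_s=r^\beta$ if $s=0$. Put $\zeta=0$ in the binary model and $\zeta=CK/\sqrt n$ in the Gaussian model.*

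*In each model there are a feedback rule and a finite set of functions satisfying (M.1), each of which makes $(X_i,Y_i)$ stationary and ergodic. For every estimator $T_n$, which may use the rule and the phase, one of these functions $m$ satisfies, with probability at least $\frac12-C/K-\zeta$,*

$$|T_n-D^sm(x)|\ge c\,b_s\qquad\text{and}\qquad W_n(A,\kappa)\le C\,b_s\big(Ar^{\beta-1}+\kappa K^{-1/2}\big)\quad\text{for all }A,\kappa>0 .$$

### 3.4 The exact price of feedback

Let $\Pi_n(x,s)$ be the infimum of the numbers $\Lambda$ for which some estimator satisfies

$$\mathbb P\big(|T_n-D^sm(x)|\le\Lambda W_n(1,1)\big)\ge\tfrac34$$

under every stationary ergodic process obeying (M.1) and (M.2). Without feedback, that is, for errors that are uncorrelated given the whole design, a constant $\Lambda$ would suffice. Put

$$\Lambda_n=n^{\frac{(\beta-1)d}{4\beta(\beta-1)+2(2\beta-1)d}} .$$

**Corollary 1** *For $x\in\mathbf J$, $|s|\le1$ and all large $n$,*

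$$c\Lambda_n\le\Pi_n(x,s)\le C\Lambda_n .$$

*The upper bound is attained by $\widehat m_n$, simultaneously for all $x\in\mathbf J$ and $|s|\le\ell$. The lower bound already holds in the Gaussian model with a known feedback rule.*

One may ask instead how much the noise variance of the fixed-design problem must be increased to account for feedback.

**Corollary 2** *Put $K_n=K_n(1)=n^{(p-1)/(2\beta+p-1)}$.*

*(i) Under (M.1) and (M.2), with probability at least $1-n^{-2}$, the error of $D^s\widehat m_n(x)$ is at most $CW_n(1,\sqrt{K_n})$ for all $x\in\mathbf J$ and $|s|\le\ell$.*

*(ii) Let $x\in\mathbf J$, $|s|\le1$, $\kappa_n^2=o(K_n)$ and $B>0$. There are feedback rules, depending on $n$, such that for all estimators $T_n$ some stationary ergodic binary models generated by these rules and obeying (M.1) satisfy*

$$\mathbb P\big(|T_n-D^sm(x)|>B\,W_n(1,\kappa_n)\big)\ge\tfrac12-o(1).$$

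*The same holds in the Gaussian model if $p\le2\beta+1$.*

For example, $p=\beta=2$ gives $\Lambda_n=n^{1/14}$ and $K_n=n^{1/5}$. The global entropy bound for the second quantity is $n^{1/3}$.

### 3.5 A single ergodic process

As usual for minimax bounds, the processes above depend on $n$. The loss persists when the process is fixed.

**Theorem 3** *Let $x\in\mathbf J$, $|s|=1$ and $0<\lambda_n=o(\Lambda_n)$. For every sequence of estimators $T_n$, there are one function $m$ satisfying (M.1) and one stationary ergodic process in the Gaussian model such that*

$$\limsup_{n\to\infty}\ \mathbb P\big(|T_n-D^sm(x)|>\lambda_nW_n(1,1)\big)\ge\tfrac12 .$$

Here the mechanism generating the covariates may depend on $m$ and on the estimators.

## 4 Applications

### 4.1 The partially linear model

The designs in Theorem 2 lie close to a hyperplane. When a derivative is known to be constant, the loss occurs with a regressor of order one. Let $X_i=(U_i,V_i)\in[0,1]^d\times[-1,1]$ and

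$$m(u,v)=\vartheta v+f(u),\qquad|\vartheta|\le\tfrac12,\quad\|f\|_\beta\le\tfrac12 .\tag{3}$$

The fixed-design benchmark for $\vartheta$ is

$$W_n^{\rm pl}=\sup\{|\vartheta|:\ |\vartheta|\le1,\ \|f\|_\beta\le1,\ \|\vartheta v+f\|_n\le1\}.$$

**Theorem 4** *(i) Under (3) and (M.2), there is an estimator with $|\widehat\vartheta_n-\vartheta|\le C\sqrt{K_n}\,W_n^{\rm pl}$ with probability at least $1-n^{-2}$.*

*(ii) For each large $n$ there is a feedback rule such that, for every estimator $T_n$, some stationary ergodic binary model of the form (3) generated by this rule satisfies*

$$\mathbb P\big(W_n^{\rm pl}\le Cn^{-1/2},\ |T_n-\vartheta|\ge c\,n^{-\beta/(2\beta+d)}\big)\ge\tfrac12-C/K_n .$$

Thus, on designs that would permit root-$n$ estimation without feedback, the optimal rate under feedback is $\sqrt{K_n/n}=n^{-\beta/(2\beta+d)}$. This is the rate for the nuisance function itself, in contrast with Robinson (1988).

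### 4.2 Ergodic processes with continuous conditional densities

The same estimator loses nothing in the regular setting. Let $(X_i,Y_i)_{i\in\mathbb Z}$ be stationary and ergodic, and let $\mathcal G_{i-1}$ be generated by the pairs before time $i$.

**(C)** On $[-2,2]^p$, the conditional law of $X_i$ given $\mathcal G_{i-1}$ has a continuous density $f_i$, and $\mathbb Ef_1(y)>0$ for every $y\in[-2,2]^p$.

**Theorem 5** *Under (M.1), (M.2) and (C), for every $|s|\le\ell$,*

$$\sup_{x\in\mathbf J}|D^s\widehat m_n(x)-D^sm(x)|=O_{a.s.}\Big((\log n/n)^{(\beta-|s|)/(2\beta+p)}\Big).$$

This is the optimal rate for independent data (Stone 1982). We need neither differentiability of the conditional densities nor a projective condition such as (C.5) of Bouzebda et al. (2022).

## 5 Concluding remarks

For Hölder regression with sub-Gaussian martingale errors, feedback costs at most a logarithm when $p=1$ or $\beta\le1$. In all other cases its worst-case cost is a power of $n$, which we have determined. Knowing the feedback rule does not remove this cost.

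Several questions remain. We have not proved matching lower bounds for individual derivatives of order two or more. For Gaussian errors and $p>2\beta+1$, we have not proved Corollary 2(ii), although Corollary 1 holds. Finally, $\widehat m_n$ uses the Hölder ball and exponentially many constraints, so an adaptive and computationally efficient version would be of interest.

## 6 Mathematical developments

### 6.1 Two lemmas

**Lemma 1** *If $C_1$ is large enough, then under (M.1) and (M.2) the following holds with probability at least $1-n^{-2}$. The function $g=\widehat m_n-m$ satisfies $\|g\|_\beta\le2$ and, for every tree $\mathsf T$ with root $Q$ and $k$ nodes,*

$$\|g\|_{n,Q}^2\le\|g-h^g_{\mathsf T}\|_{n,Q}^2+8\Delta_k .\tag{4}$$

**Proof** We first count $\mathcal T_k$. There are at most $n^C$ choices for the root and its polynomial. There are at most $2^k$ shapes of tree, since a shape is determined by marking the leaves in a depth-first listing.

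Let $Q'$ be a child of $Q$, and let $\|g\|_\beta\le2$. By Taylor's formula, the derivatives of order $s$ of $P_Q^g$ and $P^g_{Q'}$ at the centre of $Q'$ differ by at most $C\delta_{Q'}^{\beta-|s|}$. Given $P^g_Q$, there are therefore at most $C$ possibilities for $P^g_{Q'}$. Hence $|\mathcal T_k|\le n^Ce^{Ck}$, and we can choose $C_1$ so that

$$\sum_k2|\mathcal T_k|e^{-\Delta_k}\le n^{-2}.$$

For a fixed bounded function $h$, condition (M.2) and successive conditioning give

$$\mathbb E\exp\Big(\pm\tfrac12\sum_ih(X_i)\varepsilon_i-\tfrac18\|h\|_n^2\Big)\le1 .$$

By Markov's inequality and a union bound, $f=m$ satisfies (2) with probability at least $1-n^{-2}$. On this event $\widehat m_n$ satisfies (2) as well. Subtracting, we get $\langle g,h\rangle_n\le\frac12\|h\|_n^2+4\Delta_k$ for all $h\in\mathcal T_k$. For $h=h^g_{\mathsf T}$, which vanishes outside $Q$,

$$\|g\|^2_{n,Q}=\|g-h\|^2_{n,Q}+2\langle g,h\rangle_n-\|h\|_n^2\le\|g-h\|^2_{n,Q}+8\Delta_k .\qquad\square$$

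The second lemma is the source of the dimension $p-1$. It holds for all $p\ge1$ and $\beta>0$.

**Lemma 2** *There are constants $r_0\in(0,\frac12]$ and $C$ with the following property. Suppose that $\max_{|s|\le\ell}|D^sG(0)|=1$, and that the derivatives of order $\ell$ of $G$ are $\gamma$-Hölder with constant one. Call a cube of side $t$ critical if it lies in $B(0,r_0)$ and contains a point where $|G|\le C_0t^\beta$. Then any disjoint family of critical cubes of side $t$ has at most $Ct^{1-p}$ members. If $|G(0)|=1$, there is no critical cube.*

**Proof** On the unit ball, all derivatives of $G$ up to order $\ell$ are bounded by $C$ and are $\gamma$-Hölder with constant $C$. A cube in $B(0,r_0)$ has side $t\le2r_0$. If $|G(0)|=1$ and $r_0$ is small, then $|G|\ge\frac12>C_0t^\beta$ on $B(0,r_0)$. This proves the last assertion.

Otherwise, some derivative of order $k\in\{1,\dots,\ell\}$ has modulus one at the origin. The form $e\mapsto\partial_e^kG(0)$ then lies in a fixed compact set of nonzero forms of degree $k$. For each nonzero form there is an orthonormal basis none of whose vectors is a zero of the form. By compactness and Hölder continuity, for small $r_0$ there is an orthonormal basis $e_1,\dots,e_p$ with

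$$c\le|\partial_{e_j}^kG|\le C\quad\text{on }B(0,r_0),\qquad j=1,\dots,p.\tag{5}$$

The constants below do not deteriorate when $r_0$ is decreased.

*Step 1.* We show that, for $\eta>0$,

$$\operatorname{vol}\{z\in B(0,r_0):\ t|\nabla G(z)|>\eta|G(z)|\}\le Ct/\eta .\tag{6}$$

Let $\varphi$ be the restriction of $G$ to a chord of the ball parallel to $e_j$, and let $I$ be a subinterval of the chord. A $k$th difference with step $|I|/k$, together with (5), gives $\sup_I|\varphi|\ge c|I|^k$. Apply Markov's inequality to a Taylor polynomial of $\varphi$ of degree $k-1$ on $I$. This yields

$$\sup_I|\varphi'|\le C\big(|I|^{-1}\sup_I|\varphi|+|I|^{k-1}\big)\le C|I|^{-1}\sup_I|\varphi| .$$

By (5) and Rolle's theorem, $\varphi$ has at most $k$ zeros and $\varphi'$ has at most $k-1$. The chord thus splits into at most $2k$ intervals on each of which $|\varphi|$ is monotone. On such an interval, let $a$ be the endpoint at which $|\varphi|$ is smaller. Taking $I$ with endpoints $a$ and $y$ gives $|\varphi'(y)|\le C|\varphi(y)|/|y-a|$. Hence the set where $t|\varphi'|>\eta|\varphi|/\sqrt p$ has length at most $Ct/\eta$. Integrating over chords and summing over $j$ proves (6).

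*Step 2.* Let $Q$ be critical, and choose $z_0\in Q$ with $|G(z_0)|\le C_0t^\beta$. Let $P$ be the Taylor polynomial of $G$ of degree $\ell$ at $z_0$, and put

$$b=\max_{1\le|s|\le\ell}t^{|s|}|D^sG(z_0)| .$$

By (5), $b\ge ct^k\ge ct^\ell$, so $t^\beta\le Ct^\gamma b$. Taylor's formula then gives

$$|G|\le Cb,\qquad t|\nabla G-\nabla P|\le Ct^\gamma b\qquad\text{on }Q.$$

By equivalence of norms on polynomials, $t|\nabla P|\ge cb$ at some point of $Q$, and $t\nabla P$ has Lipschitz constant at most $Cb/t$ on $Q$. Thus $t|\nabla P|\ge cb/2$ on a subset of $Q$ of volume at least $c't^p$. If $r_0$ is small enough, then on that subset $t|\nabla G|\ge cb/4>\eta|G|$ for a constant $\eta>0$. Comparison with (6) bounds the number of disjoint critical cubes by $Ct/t^p$. $\square$

### 6.2 Proof of Theorem 1

We work on the event of Lemma 1. Fix $x$ and $r$, and write $A=r^{1-\beta}\ge1$ and $K=K_n(r)\ge1$. It suffices to find $\tilde g$ with the same derivatives as $g$ at $x$ up to order $\ell$, and with

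$$\|\tilde g\|_\beta\le CA,\qquad\|\tilde g\|_n^2\le C(K+\log n).\tag{7}$$

We may assume that these derivatives are not all zero.

*Localization.* The function

$$\nu(t)=\max_{|s|\le\ell}t^{|s|-\beta}|D^sg(x)|$$

is continuous and decreasing, with $\nu(0+)=\infty$ and $\nu(1)\le2$. Choose $\rho\in(0,1]$ with $\nu(\rho)=2A$. Then

$$G(z)=\frac{g(x+\rho z)}{2A\rho^\beta}$$

satisfies the assumptions of Lemma 2. If $|G(0)|<1$, the maximum in $\nu(\rho)$ is attained at some $|s|\ge1$. In that case $2A\le2\rho^{1-\beta}$. Therefore

$$|G(0)|=1\qquad\text{or}\qquad\rho\le r.\tag{8}$$

Let $\delta_0$ be the largest power of two not exceeding $r_0\rho/(1+\sqrt p)$. Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to one near the origin and supported in the open unit ball. Set

$$\tilde g=g\,\chi_0\big((\cdot-x)/\delta_0\big).$$

Taylor's formula gives $|D^sg|\le C(1+\nu(\delta_0))\delta_0^{\beta-|s|}$ on $B(x,\delta_0)$. Leibniz's rule then gives $\|\tilde g\|_\beta\le C(1+\nu(\delta_0))\le CA$. It remains to bound $\|g\|^2_{n,B(x,\delta_0)}$.

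*Choice of trees.* Let $\delta_*$ be the largest power of two not exceeding $(r^d/n)^{1/(2\beta+d)}$. Then $\delta_{\min}\le\delta_*\le1$, and

$$n\delta_*^{2\beta}\le K,\qquad(r/\delta_*)^d\le CK.$$

Take as roots the dyadic cubes of side $\max(\delta_0,\delta_*)$ that meet $B(x,\delta_0)$. There are at most $3^p$ of them. Starting from each root, split a cube $Q$ whenever $\delta_Q>\delta_*$ and $Q$ contains a point where $|g|\le2C_0\delta_Q^\beta$.

If $\delta_0\le\delta_*$, nothing is split. Otherwise all roots lie in $B(x,r_0\rho)$, and the map $y\mapsto(y-x)/\rho$ sends every split cube to a critical cube for $G$. By Lemma 2 and (8), either nothing is split, or $\rho\le r$ and at most $C(r/\delta)^d$ cubes of each side $\delta$ are split. Since $d\ge1$, summation over dyadic $\delta>\delta_*$ shows that each tree has at most $CK$ nodes.

*Conclusion.* Let $\mathsf T$ be one of these trees, with root $Q$. By (1), $|g-h^g_{\mathsf T}|\le C_0\delta_*^\beta$ on a leaf of side $\delta_*$. A larger leaf was not split, so $|g-h^g_{\mathsf T}|\le|g|/2$ on it. Inequality (4) gives

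$$\|g\|^2_{n,Q}\le\tfrac14\|g\|^2_{n,Q}+C_0^2n\delta_*^{2\beta}+C(K+\log n).$$

Summing over the roots proves (7). $\square$

For Remark 1, take $A=1$ and $\delta_*=\delta_{\min}$. If $\beta\le1$, then $|G(0)|=1$ and nothing is split. If $p=1$, at most $C$ cubes of each side are split, so each tree has at most $C\log n$ nodes.

### 6.3 The feedback rule

Fix $\theta\in(0,1]$. In this subsection constants may depend on $\theta$, except in (10). Let $K=K_n(r)$ be large, and write $x=(u,v)\in\mathbb R^d\times\mathbb R$. For a small constant $c_\theta$, define

$$M=\lfloor c_\theta K^{1/d}\rfloor,\quad N_0=\Big\lfloor\frac n{6404M^d}\Big\rfloor,\quad N=1601N_0,\quad\tau=\frac1{10\sqrt{N_0}},\quad\delta=\frac r{10M}.$$

We have $K\le n$ and $(rK^{-1/d})^{2\beta}=K/n$. Hence, if $c_\theta$ is small and $K$ is large, then $N_0\ge1$ and

$$M^d\asymp K,\qquad\tau^2\asymp K/n,\qquad\tau\le\theta\delta^\beta,\qquad L:=2NM^d\in[n/4,n/2].\tag{9}$$

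*Schedule.* For $j=0,\dots,9$, the $j$th grid consists of the *sites*

$$w=\frac rM\Big(k+\frac j{10}(1,0,\dots,0)\Big),\qquad k\in\{1,\dots,M\}^d .$$

All sites lie in $(0,2r]^d$. They are at distance at least $\delta$ from each other and at least $10\delta$ from the origin.

A *run* at $w$ consists of $N$ observations. For $t=0,\dots,N-1$, let $R_t$ be the sum of its first $t$ responses. The next covariate is

$$(w,\ Z_t/\theta),\qquad Z_t=\tau\tanh(\bar\tau R_t).$$

Here $\bar\tau=\operatorname{artanh}\tau$ in the binary model and $\bar\tau=\tau$ in the Gaussian model. In both cases $\tau\le\bar\tau\le2\tau$. By (9), $|Z_t/\theta|\le r^\beta$, so every covariate lies in $B(0,3pr)$.

A *block* is a run followed by $N$ observations at the origin. A *sweep* consists of one block at each site of a grid, in a fixed order, and has length $L$. A *cycle* consists of the ten sweeps. We repeat cycles in both directions of time and place time $1$ uniformly in a cycle. This position is the phase.

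For a fixed regression function the cycles are independent and identically distributed, so the process is stationary. Given the phase, an invariant event has probability zero or one. This value does not depend on the phase, because the shift permutes the phases cyclically. The process is therefore ergodic.

*Regression functions.* Let $\psi$ be smooth on $\mathbb R^d$, supported in $B(0,1/3)$, with $\psi(0)=1$. For signs $a=(a_w)$, put

$$m_*(u,v)=\theta v,\qquad m_a(u,v)=\tau\sum_wa_w\psi\Big(\frac{u-w}\delta\Big).$$

Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $B(0,3p)$. The bumps have disjoint supports and $\tau\le\theta\delta^\beta$. Hence $\|m_a\|_\beta\le C\theta$ and, for $0<\rho\le1$,

$$\|\chi(\cdot/\rho)m_*\|_\beta\le C_\rho\theta,\qquad\|\chi(\cdot/\rho)m_a\|_\beta\le C_\rho\theta,\tag{10}$$

with $C$ and $C_\rho$ independent of $\theta$, $n$ and $r$. When $r\le\rho$, the cutoff does not affect the observations.

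We observe times $1,\dots,n'$, where $n\le n'\le2n$. The *extended data* are the phase and all the blocks that meet this window. Let $P_*$ be their law under $m_*$. Let $\bar P$ be their law under $m_a$, averaged over independent uniform signs.

**Proposition 1** *There is an event $E$, determined by the extended data, with the following properties.*

*(i) $\bar P(E)\ge1-C/K$.*

*(ii) The total variation distance between $\bar P$ and $P_*$ is at most $\zeta$, where $\zeta=0$ in the binary model and $\zeta=CK/\sqrt n$ in the Gaussian model.*

*(iii) On $E$, every $g$ with $\|g\|_\beta\le A$ and $\|g\|_{n'}\le\kappa$ satisfies*

$$|\partial_vg(0)|\le C\big(Ar^{\beta-1}+\kappa K^{-1/2}\big),\qquad|g(0,r^\beta)|\le Cr^\beta\big(Ar^{\beta-1}+\kappa K^{-1/2}\big).$$

**Proof** We condition on the phase. Two blocks at the same site are separated by at least $9L>2n$ steps. The blocks meeting the window therefore have distinct sites, and are independent under both laws. Their total length is at most $3n$. The window contains a complete sweep, since $n\ge2L$.

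*Proof of (ii).* Observations at the origin have the same law under both hypotheses. Consider a run at $w$ under $\bar P$. Given $a_w$, its responses are independent with mean $\tau a_w$. After $t$ responses, the posterior odds of $a_w=1$ are $e^{2\bar\tau R_t}$. The conditional mean of the next response is therefore $Z_t$. Under $P_*$ this conditional mean is $\theta(Z_t/\theta)=Z_t$ as well. In the binary model the mean determines the law, so $\bar P=P_*$.

In the Gaussian model we compare $N(Z_t,1)$ with the posterior mixture of $N(\pm\tau,1)$. Let $\xi,\xi'$ be independent posterior draws of $\tau a_w$. The $\chi^2$ divergence of the mixture from $N(Z_t,1)$ is

$$\mathbb E\exp\{(\xi-Z_t)(\xi'-Z_t)\}-1\le16\tau^4,$$

because the exponent has mean zero and modulus at most $4\tau^2$. By the chain rule, the Kullback–Leibler divergence of $\bar P$ from $P_*$ is at most $48n\tau^4$. Pinsker's inequality and (9) give (ii).

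*Proof of (i).* For a run at $w$, put

$$D_w=\sum_{t=0}^{N_0-1}(Z_{t+1600N_0}-Z_t)^2\le4N_0\tau^2=\tfrac1{25}.$$

Given $a_w$, the variable $R_t$ has mean $\tau a_wt$ and variance at most $t$. For $t<N_0$ we have $\tau^2t\le1/100$, and Markov's inequality applied to $R_t^2$ gives $\bar P(\bar\tau|R_t|>\frac12)\le\frac14$. For $t\ge1600N_0$ we have $\tau^2t\ge16$, and Chebyshev's inequality gives $\bar P(\bar\tau|R_t|<1)\le\frac14$.

Each term of $D_w$ thus has mean at least $\frac12\tau^2(\tanh1-\tanh\frac12)^2$. Since $N_0\tau^2=1/100$ and $D_w$ is bounded, there is an absolute constant $c_1>0$ with $\bar P(D_w\ge c_1)\ge2c_1$.

Call $w$ *excited* if $D_w\ge c_1$. Let $E$ be the event that at least $c_1M^d$ sites of the first complete sweep in the window are excited. Independence and Chebyshev's inequality give (i).

*Proof of (iii).* Let $q$ be the Taylor polynomial of degree $\ell-1$ at the origin of $u\mapsto\partial_vg(u,0)$. Put $\gamma'=\min(1,\beta-1)$, so that $\beta\gamma'\ge\beta-1$. For every site $w$ and $|v|\le r^\beta$,

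$$|\partial_vg(w,v)-q(w)|\le CA(r^{\beta-1}+r^{\beta\gamma'})\le CAr^{\beta-1}.$$

Apply the mean value theorem to each of the disjoint pairs of observations that appear in $D_w$. At an excited site this gives

$$\sum_{i\text{ in the run at }w}g(X_i)^2\ge\frac{c_1}{2\theta^2}\big(|q(w)|-CAr^{\beta-1}\big)_+^2 .\tag{11}$$

Next we show that $q$ cannot be small at most of the excited sites. Consider the polynomials $\tilde q$ of degree at most $\ell-1$ with supremum norm one on $[0,2]^d$. They form a compact set and are uniformly Lipschitz. Each has a null zero set. So there is $\epsilon>0$ such that

$$\operatorname{vol}\{u\in[0,2]^d:|\tilde q(u)|\le2\epsilon\}\le c_1/2$$

for all of them. The cubes $w/r-[0,1/M)^d$, for $w$ in one grid, are disjoint and lie in $[0,2]^d$. For large $M$, it follows that $|\tilde q(w/r)|\le\epsilon$ for at most $c_1M^d/2$ of these sites.

If $q\ne0$, apply this to the normalization of $q(r\,\cdot)$. On $E$, at least $c_1M^d/2$ excited sites then satisfy $|q(w)|\ge\epsilon|q(0)|$. Summing (11) over them yields

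$$\kappa^2\ge cK\big(\epsilon|q(0)|-CAr^{\beta-1}\big)_+^2 .$$

Since $q(0)=\partial_vg(0)$, this is the first inequality of (iii).

A sweep contains $L/2\ge n/8$ observations at the origin, and $K\le nr^{2\beta}$. Hence $|g(0)|\le C\kappa n^{-1/2}\le Cr^\beta\kappa K^{-1/2}$. The second inequality now follows from

$$|g(0,r^\beta)|\le|g(0)|+r^\beta\big(|\partial_vg(0)|+CAr^{\beta\gamma'}\big).\qquad\square$$

Let $T$ be a possibly randomized function of the extended data, let $t_0\ne t_*$, and put $e=|t_*-t_0|/2$. At least one of $|T-t_0|$ and $|T-t_*|$ is at least $e$. Parts (i) and (ii) therefore give

$$\tfrac12\bar P\big(E,\ |T-t_0|\ge e\big)+\tfrac12P_*\big(E,\ |T-t_*|\ge e\big)\ge\tfrac12\big(1-C/K-\zeta\big).\tag{12}$$

### 6.4 Proofs of Theorem 2 and Corollaries 1 and 2

For Theorem 2, fix $\theta$ so small that $\chi m_*$ and all the $\chi m_a$ satisfy (M.1), and take $n'=n$. The derivative $\partial_v$ at the origin equals $\theta$ for $\chi m_*$ and zero for every $\chi m_a$. The value at $(0,r^\beta)$ equals $\theta r^\beta$ for $\chi m_*$ and zero for every $\chi m_a$.

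The left side of (12) is an average over these functions, so one of them attains the bound. Proposition 1(iii) gives the inequality for $W_n$. A translation and a permutation of the coordinates carry the construction to the prescribed $x$ and $s$. $\square$

For Corollary 1, let $r_n$ solve $r^{1-\beta}=\sqrt{K_n(r)}$. Both sides then equal $\Lambda_n$. Theorem 1 bounds the error by $CW_n(\Lambda_n,\Lambda_n)=C\Lambda_nW_n(1,1)$. The exponent of $\Lambda_n$ is less than $(\beta-1)/(4\beta-2)<1/4$, so $K_n(r_n)=o(\sqrt n)$. Theorem 2 thus applies in the Gaussian model with $\zeta\to0$. With probability at least $\frac12-o(1)$, it gives an error of at least $cb_s$ together with $W_n(1,1)\le Cb_s/\Lambda_n$. $\square$

Corollary 2(i) is Theorem 1 with $r=1$. For (ii), let $r\to0$ so slowly that $K_n(r)\to\infty$ and $\kappa_n^2/K_n(r)\to0$. On the event of Theorem 2 we then have $W_n(1,\kappa_n)=o(b_s)$. If $p\le2\beta+1$, then $K_n(r)=o(K_n)=o(\sqrt n)$, which covers the Gaussian model. $\square$

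### 6.5 Proof of Theorem 3

We may take $x=0$ and $D^s=\partial_v$. We interleave countably many copies of the Gaussian rule, called *levels*, with independent phases.

Let the labels $\xi_i\in\{0,1,2,\dots\}$ be independent, with $\mathbb P(\xi_i=j)=\pi_j$ for $j\ge1$. If $\xi_i=0$, then $X_i=0$. If $\xi_i=j\ge1$, then level $j$ supplies $X_i$ and advances by one step, while the other levels wait. The regression function will be $m=\sum_jm_j$. Write $\Theta_j=\partial_v(m_1+\dots+m_j)(0)$, with $\Theta_0=0$. Level $j$ computes its running sums from the corrected responses $Y_i-\Theta_{j-1}X_{i,p}$.

*Induction.* Put $n_0=2$ and $\theta_0=1$. Suppose that the levels before $j$ have been chosen so that, in some neighbourhood of the origin, $m_1+\dots+m_{j-1}$ equals $\Theta_{j-1}v$ and these levels have no covariate other than $0$.

Choose $\rho_j\le1$ so that $\chi(\cdot/\rho_j)$ is supported in this neighbourhood. Then choose $\theta_j\le\theta_{j-1}/10$ with $C_{\rho_j}\theta_j\le2^{-j}$, and put $\pi_j=2^{-j}/n_{j-1}$.

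For a large $n_j>n_{j-1}$, put $\tilde n=\lfloor2\pi_jn_j/3\rfloor$. Let level $j$ be the rule of Section 6.3 with parameters $\theta_j$, $\tilde n$ and $r_{\tilde n}$, where $r_{\tilde n}$ is as in the proof of Corollary 1. For large $n_j$ we have $r_{\tilde n}\le\rho_j$. The candidates for $m_j$ are $\chi(\cdot/\rho_j)m_*$ and the $\chi(\cdot/\rho_j)m_a$. Each has norm at most $2^{-j}$ by (10). Each vanishes at the origin and at all covariates of earlier levels, and each preserves the induction hypothesis.

Consider the truncated process in which labels larger than $j$ are replaced by $0$ and the regression function is $m_1+\dots+m_j$. With probability tending to one as $n_j\to\infty$, level $j$ supplies between $\tilde n$ and $2\tilde n$ of the first $n_j$ observations. Given the labels, the other observations are independent of level $j$, and their law does not depend on the candidate. They act as a randomization in (12). Adding them can only decrease $W_{n_j}$.

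Thus (12) and Proposition 1(iii) show that, for $n_j$ large, some candidate $m_j$ satisfies

$$\mathbb P\big(|T_{n_j}-\Theta_j|\ge\theta_j/2,\ W_{n_j}(1,1)\le C_j/\Lambda_{n_j}\big)\ge\tfrac12-\tfrac1j\tag{13}$$

in the truncated process. Here $C_j$ depends on $\theta_j$ and $\pi_j$, but not on $n_j$. Since $\lambda_n=o(\Lambda_n)$, we may also require $C_j\lambda_{n_j}/\Lambda_{n_j}<\theta_j/4$. This completes the induction.

*The final process.* We have $\|m\|_\beta\le1$ and $|\partial_vm(0)-\Theta_j|\le\theta_j/9$. The functions $m_k$ with $k>j$ vanish at all covariates of levels up to $j$. Hence the final and the truncated processes agree at times $1,\dots,n_j$ unless a label larger than $j$ occurs there. This has probability at most $n_j\sum_{k>j}\pi_k\le2^{-j}$. By (13),

$$\mathbb P\big(|T_{n_j}-\partial_vm(0)|>\lambda_{n_j}W_{n_j}(1,1)\big)\ge\tfrac12-\tfrac1j-2^{-j}.$$

It remains to check ergodicity. For each $J$, the current label and the positions of levels $1,\dots,J$ in their cycles form an irreducible Markov chain. With uniform independent phases, this chain is stationary, and hence ergodic. The joint process of the labels and all positions is therefore ergodic. It remains so when the independent Gaussian errors are adjoined. Finally, $(X_i,Y_i)$ is a time-invariant function of these variables up to time $i$, and $X_i$ involves only errors from before time $i$. $\square$

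### 6.6 Proof of Theorem 4

(i) Consider the functions $\vartheta v+f(u)$ with $|\vartheta|\le1$ and $\|f\|_\beta\le1$. By Kolmogorov and Tikhomirov (1961), they have an $\epsilon$-net $\mathcal N$ in the supremum norm on $[0,1]^d\times[-1,1]$ with $\log|\mathcal N|\le C\epsilon^{-d/\beta}$. Take $\epsilon^2=K_n/n$, so that $\Delta=\log(2n^2|\mathcal N|)\le CK_n$.

Choose a function of the form (3) that satisfies (2) for all $h\in\mathcal N$, with $\Delta$ in place of $\Delta_k$, if there is one. The proof of Lemma 1 shows that its difference $g$ from $m$ satisfies $\|g\|_n^2\le n\epsilon^2+8\Delta\le CK_n$ with probability at least $1-n^{-2}$. Dividing $g$ by $C\sqrt{K_n}\ge1$ and using the definition of $W_n^{\rm pl}$ gives (i).

(ii) Use the binary rule with $r=1/2$, and with $\theta$ so small that $\|m_a\|_\beta\le\frac12$. Replace the last covariate by $Z_t/\tau\in[-1,1]$, and replace $m_*$ by $\tau v$. The laws of the responses are unchanged, so (12) holds with $t_0=0$, $t_*=\tau\asymp n^{-\beta/(2\beta+d)}$ and $\zeta=0$.

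For $g=\vartheta v+f(u)$, the term $f$ cancels in every pair of observations appearing in $D_w$. On $E$ we obtain

$$\|g\|_n^2\ge\frac{\vartheta^2}{2\tau^2}\sum_{w\text{ excited}}D_w\ge cn\vartheta^2 ,$$

where the sum is over the complete sweep. Hence $W_n^{\rm pl}\le Cn^{-1/2}$ on $E$. $\square$

### 6.7 Proof of Theorem 5

Constants may now depend on the process. By continuity and monotone convergence, every $y\in[-2,2]^p$ has a relative neighbourhood $O$ with $\mathbb E\min(1,\inf_Of_1)>0$. Cover the cube by finitely many such neighbourhoods, and apply the ergodic theorem in each.

Let $\delta$ be a power of two with $\delta\asymp(\log n/n)^{1/(2\beta+p)}$. Almost surely, for all large $n$, every dyadic cube $Q\subset[-2,2)^p$ of side $\delta$ then satisfies

$$\mu_Q:=\sum_{i=1}^n\mathbb P(X_i\in Q\mid\mathcal G_{i-1})\ge cn\delta^p .$$

Let $N_Q$ be the number of covariates in $Q$. Successive conditioning gives $\mathbb E\exp\{(1-e^{-1})\mu_Q-N_Q\}\le1$. There are at most $Cn$ cubes, and $n\delta^p/\log n\to\infty$. Markov's inequality and the Borel–Cantelli lemma therefore show that, eventually, $N_Q\ge cn\delta^p$ for all of them.

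The event of Lemma 1 also holds eventually, almost surely. Apply (4) to the tree consisting of $Q$ alone. This gives $\|g\|^2_{n,Q}\le C(N_Q\delta^{2\beta}+\log n)$ for $g=\widehat m_n-m$. So every $Q$ contains a point where $|g|\le C\delta^\beta$.

Fix $x\in\mathbf J$ and a cube $\mathcal B\ni x$ made of $R^p$ of these dyadic cubes, where $R$ is a large constant. Let $P$ be the Taylor polynomial of $g$ of degree $\ell$ at $x$. Then $|P|\le C_R\delta^\beta$ at some point of each small cube. Markov's inequality for polynomials gives

$$\sup_{\mathcal B}|P|\le C_R\delta^\beta+CR^{-1}\sup_{\mathcal B}|P| .$$

For $R$ large enough, $\sup_{\mathcal B}|P|\le2C_R\delta^\beta$. A second application of Markov's inequality yields $|D^sg(x)|=|D^sP(x)|\le C\delta^{\beta-|s|}$, uniformly in $x$. $\square$
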